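# Random Recourse Is Harder than Fixed Recourse: Computability of Near-Optimal Decisions in Linear Stochastic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hanasusanto, Kuhn and Wiesemann (*Mathematical Programming*, 159:557–569, 2016) suggested that linear stochastic programs become harder when the recourse matrix is random. We prove an unconditional separation. We study programs with continuous, possibly unbounded decisions, a finite optimal value, and rational data that depends affinely on stagewise independent uniform random vectors. Under fixed recourse, one algorithm approximates the optimal value and finds an $\epsilon$-optimal first-stage decision for any number of stages and any $\epsilon>0$. Under random recourse no such algorithm exists. For three-stage programs with relatively complete recourse, it is undecidable whether the optimal value is $0$ or $-\ln 3$, and no algorithm finds an $\epsilon$-optimal decision for any $\epsilon<1$. With two stages, fixed recourse permits approximation in elementary time, whereas under random recourse the binary length of every near-optimal decision can grow like a tower of exponentials.

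**Keywords:** stochastic programming; random recourse; computability.

## 1 Introduction

The object of this paper is the linear $N$-stage stochastic program

$$
\text{minimize}\quad f(x)=c^\top x+\mathcal Q_2(x)\qquad\text{subject to}\quad Ax\ge b. \tag{1a}
$$

Here $\mathcal Q_{N+1}=0$, and for $t=2,\dots,N$ we set $\mathcal Q_t(x)=\mathbb E[Q_t(x,\tilde\xi_t)]$, where $Q_t(x,\xi)$ is the optimal value of

$$
\text{minimize}\quad q_t(\xi)^\top y+\mathcal Q_{t+1}(y)\qquad\text{subject to}\quad T_t(\xi)x+W_t(\xi)y\ge h_t(\xi). \tag{1b}
$$

The vectors $\tilde\xi_2,\dots,\tilde\xi_N$ are independent and uniform on unit cubes, the maps $q_t,T_t,W_t,h_t$ are affine, and all coefficients are rational. An infeasible problem has value $+\infty$, and so does an expectation whose positive part is infinite. The recourse is *fixed* if every $W_t$ is constant and *random* otherwise. It is *relatively complete* if the constraints of (1b) can be met for every realization and every feasible history. As in [10], a feasible $x$ is *$\epsilon$-optimal* if $f(x)-f^\star\le\epsilon\max\{|f^\star|,1\}$, where $f^\star$ is the optimal value. See [4] for background.

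Dyer and Stougie [8] began the complexity analysis of such programs. Hanasusanto, Kuhn and Wiesemann [10] repaired one of their arguments and proved that two-stage programs with fixed recourse are #P-hard to approximate to high accuracy. For random recourse they obtained strong #P-hardness and strong NP-hardness, which they read as evidence that this class is harder. Buchheim [5] has since proved strong #P-hardness for fixed recourse too, as well as #P-hardness with a single random variable. On the positive side, there are polynomial-time algorithms for classes of fixed dimension [5, 9] and sampling guarantees over bounded feasible regions [16]. None of these results separates fixed from random recourse.

The following example shows where a separation can come from. Set $x_0=1$ and minimize $-x_n+\mathbb E[Q(x,\tilde\xi)]$ over $x_1,\dots,x_n\ge1$, where $\tilde\xi$ is uniform on $[0,1]$ and

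$$
Q(x,\xi)=\min\Big\{\sum_{i=1}^n y_i\;:\;y_i\ge0,\ \ z_i=\xi y_i,\ \ \xi z_i\ge\xi x_i-x_{i-1}\ \ \forall i\Big\}. \tag{2}
$$

This two-stage program has relatively complete random recourse and coefficients in $\{0,\pm1\}$.

**Proposition 1.** *Let $a_0=1$ and $a_{j+1}=e^{a_j}-1$. The program above has optimal value $-a_n$, and every $\epsilon$-optimal decision satisfies $x_n\ge(1-\epsilon)a_n$.*

*Proof.* Write $u=x_{i-1}$ and $v=x_i$. The expected optimal value of $y_i$ is $d(u,v)=\int_0^1(\xi v-u)_+\,\xi^{-2}\,\mathrm d\xi$. It equals $0$ if $v\le u$ and $v\ln(v/u)-v+u$ otherwise. For $a>0$, the function $v\mapsto d(u,v)-av$ therefore attains its minimum $-(e^a-1)u$ at $v=e^au\ge1$. Eliminating $x_n,\dots,x_1$ in turn gives $f^\star=-a_n$. The second claim follows from $f(x)\ge-x_n$. ∎

Already $a_5>10^{10^{41}}$. Hence, for fixed $\epsilon<1$, no algorithm can write down an $\epsilon$-optimal decision in binary in *elementary* time, that is, in time bounded by a tower of exponentials of fixed height. The example resembles Khachiyan's semidefinite programs with doubly exponential solutions, see [15].

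Our two main results show that, from three stages on, the gap is one of computability. Section 2 proves that every program (1) with fixed recourse and a finite optimal value can be solved to any accuracy (Theorem 1), and in elementary time if $N=2$ (Proposition 2). No bound on the decisions and no constraint qualification is assumed. Section 3 proves that three-stage programs with relatively complete random recourse and an unbounded first-stage region admit no approximation algorithm, whatever its running time (Theorem 2). Section 4 concludes.

The proofs draw on several earlier ideas. The polyhedral and Lipschitz properties of fixed recourse are classical [18]. Condition (C2) below is a quantitative form of an openness property of the locally nonconical sets in [1]. Counting integer solutions by Fourier integrals is the circle method, and undecidable sets have been encoded in Fourier coefficients of analytic functions before [6]. In Lemma 7 we turn a saddle point into a minimum with the augmented Lagrangian of Di Pillo and Grippo [7].

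**Notation** We write $|\cdot|$ for the Euclidean norm and $a_+=\max\{a,0\}$. For a subspace $V$, we denote its unit ball by $B_V$ and the orthogonal projection onto it by $P_V$. A *box* is a product of nondegenerate compact intervals with rational endpoints. Semialgebraic sets and functions are given by formulas with rational coefficients, so they can be manipulated by quantifier elimination [3]. A real function is *computable* if it can be evaluated to any accuracy from approximations of its argument. Such a function can be approximated uniformly on a box. In particular, it can be integrated, and a strict inequality that holds throughout the box can be confirmed in finite time [17].

## 2 Stochastic Programs with Fixed Recourse

When the decisions are unbounded, a lower bound on $f^\star$ requires a dual solution that satisfies its equations exactly. We show that under fixed recourse a nearly feasible dual solution is close to a feasible one, with a modulus that can be computed from the data. The following property is carried backwards through the stages.

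**Definition 1.** A *certificate* for a nonempty compact convex set $K\subset\mathbb R^n$ consists of a rational bound on the norms of its points, a finite family $\mathcal V$ of rational subspaces, and algorithms for positive rational functions $\rho(\delta)$ and $\eta(U,\delta)$. For all $x,y\in K$, rational $\delta>0$ and rational subspaces $U$, we require:

**(C1)** There is $V\in\mathcal V$ with $\operatorname{dist}(x-y,V)\le\delta$ and $\frac{x+y}2+\rho(\delta)B_V\subseteq K$.

**(C2)** If $\operatorname{dist}(x-y,U)\le\eta(U,\delta)$, then there is $z\in K$ with $z-y\in U$ and $|z-x|\le\delta$.

A compact interval has the certificate $\mathcal V=\{\{0\},\mathbb R\}$, $\rho=\delta/2$, $\eta=\delta$. We will repeatedly use that, for rational subspaces $U$ and $V$, linear algebra provides a computable $\kappa>0$ with

$$
\operatorname{dist}(d,U\cap V)\le\kappa\operatorname{dist}(d,V)\qquad\forall d\in U. \tag{3}
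$$

**Lemma 1.** *From a certificate for $K$ and a rational subspace $Z$, one can compute a single certificate that is valid for all nonempty sections $K\cap(u+Z)$, $u\in\mathbb R^n$.*

*Proof.* Two points of a section satisfy $x-y\in Z$. By (3), applying (C1) with accuracy $\delta/\kappa$ gives (C1) for the section with the subspaces $V\cap Z$. Likewise, (C2) holds for the section with $\eta(U\cap Z,\delta)/\kappa$ in place of $\eta(U,\delta)$. ∎

Let $S(\xi)$ be a uniformly bounded set-valued map on $[0,1]^k$ with a closed graph and nonempty convex values, and let $L(\xi)$ be a rational affine matrix function. For a measurable selection $x(\xi)\in S(\xi)$ we write $\bar x=\mathbb E[L(\tilde\xi)x(\tilde\xi)]$. The set of all $\bar x$ is the Aumann integral $\mathbb E[L(\tilde\xi)S(\tilde\xi)]$. It is compact and convex, and its support function is the expected support function of $L(\tilde\xi)S(\tilde\xi)$, see [2, Chapter 8].

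**Lemma 2.** *Suppose that $S(\xi)=S_1(\xi)\times\dots\times S_r(\xi)$, where each factor has a given certificate that is independent of $\xi$. Then one can compute a certificate for $K=\mathbb E[L(\tilde\xi)S(\tilde\xi)]$. In particular, one can compute a certificate for a product of certified sets.*

*Proof.* Call a subspace *split* if it is a product of rational subspaces, one for each factor. Sums and intersections of split subspaces are split. Arguing factor by factor, $S(\xi)$ satisfies (C1) with a finite family $\mathcal V$ of split subspaces, and it satisfies (C2) for split $U$.

For a split $U$, let $\mathcal V_U$ be the finite family of all sums of subspaces $V\cap U$ with $V\in\mathcal V$, including the empty sum $\{0\}$. Let $\widehat U$ be the span of the sets $L(\xi)U$, $\xi\in[0,1]^k$, which is a rational subspace.

*Step 1.* Given a split $U$ and $\delta>0$, we compute $\sigma>0$ with the following property. For any selections $x,y$ with $x-y\in U$ almost surely, there are $U'\in\mathcal V_U$ and a selection $x'$ such that

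$$
x'-y\in U'\ \text{ a.s.},\qquad|\bar x'-\bar x|\le\delta,\qquad\tfrac{\bar x+\bar y}2+\sigma B_{\widehat{U'}}\subseteq K. \tag{4}
$$

Fix a rational $\beta\in(0,1)$. Apply (C1) with a sufficiently small accuracy, then (3), and then (C2). This gives a computable $\rho>0$ and, for almost every $\xi$, a subspace $V(\xi)\in\{V\cap U:V\in\mathcal V\}$ and a point $x'(\xi)\in S(\xi)$ with

$$
x'(\xi)-y(\xi)\in V(\xi),\qquad|x'(\xi)-x(\xi)|\le\beta,\qquad\tfrac{x(\xi)+y(\xi)}2+\rho B_{V(\xi)}\subseteq S(\xi).
$$

For each subspace these conditions are closed in $(\xi,x,y,x')$, so the choices can be made measurably.

Call $V$ *frequent* if $\mathbb P[V(\tilde\xi)=V]\ge\beta$, and let $U'$ be the sum of the frequent subspaces. Where $V(\xi)$ is not frequent, reset $x'(\xi)=y(\xi)$. This happens with probability at most $|\mathcal V|\beta$. Since $L$ and $S$ have known bounds, the first two claims in (4) hold for a computable $\beta$.

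The set $K-\frac{\bar x+\bar y}2$ contains the Aumann integral of $\rho L(\xi)B_{V(\xi)}$ over the event that $V(\xi)$ is frequent. This integral is a compact convex subset of $\widehat{U'}$. Its support function at a unit vector $u\in\widehat{U'}$ is

$$
\rho\sum_{V\text{ frequent}}\mathbb E\Big[\mathbb I_{[V(\tilde\xi)=V]}\,\big|P_VL(\tilde\xi)^\top u\big|\Big]. \tag{5}
$$

Consider the rational linear map that sends $u$ to the coefficients of the affine functions $\xi\mapsto P_VL(\xi)^\top u$, with $V$ frequent. Its kernel is the orthogonal complement of $\widehat{U'}$, and only finitely many such maps can occur. Hence there is a computable $c_0>0$ such that, for some frequent $V$, some component $\ell(\xi)$ of $P_VL(\xi)^\top u$ has a coefficient of modulus at least $c_0$.

Either $\ell$ has a slope coefficient of modulus at least $c_0/(2k)$, or $|\ell|\ge c_0/2$ on the cube. In both cases $\mathbb P[|\ell(\tilde\xi)|\le c_0\beta/(8k)]\le\beta/2$. Thus (5) is at least $\sigma=\rho c_0\beta^2/(16k)$, which proves the last claim in (4).

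*Step 2.* Take $U$ to be the whole space in Step 1. Since $\bar x'-\bar y\in\widehat{U'}$, we obtain (C1) for $K$ with the family $\{\widehat{U'}:U'\in\mathcal V_U\}$.

*Step 3.* Fix a rational subspace $Z$. By induction on the dimension of the split subspace $U$, we compute $\eta_U(\delta)$ with the following property: if $x-y\in U$ almost surely and $\operatorname{dist}(\bar x-\bar y,Z)\le\eta_U(\delta)$, then some $z\in K$ satisfies $z-\bar y\in Z$ and $|z-\bar x|\le\delta$. For the whole space this is (C2), and for $U=\{0\}$ it is trivial.

Let $2\delta'$ be the minimum of $\delta$ and the numbers $\eta_{U'}(\delta/2)$ with $U'\in\mathcal V_U\setminus\{U\}$. Apply Step 1 with accuracy $\delta'$, and require $\eta_U(\delta)\le\delta'$.

If $U'\ne U$, then $\operatorname{dist}(\bar x'-\bar y,Z)\le\eta_{U'}(\delta/2)$. The induction hypothesis for $x'$ and $y$ provides a suitable $z$ with $|z-\bar x|\le\delta/2+\delta'\le\delta$.

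If $U'=U$, we use $\bar x-\bar y\in\widehat U$ and (3) to write $\bar x-\bar y=v+w$ with $v\in\widehat U\cap Z$, $w\in\widehat U$ and $|w|\le\kappa\eta_U(\delta)$. Choose a rational $\theta\in(0,\frac12]$ with $\theta\operatorname{diam}K\le\delta/2$, and set

$$
z=\bar y+(1-\theta)v=(1-2\theta)\bar x+2\theta\Big(\frac{\bar x+\bar y}2-\frac{1-\theta}{2\theta}\,w\Big).
$$

Require in addition that $\kappa\eta_U(\delta)\le\min\{2\theta\sigma,\delta/2\}$. Then $z\in K$ by (4), $z-\bar y\in Z$, and $|z-\bar x|\le\theta|\bar x-\bar y|+|w|\le\delta$. ∎

We now apply these lemmas to problem (1) with fixed recourse. We regard (1a) as the case $t=1$ of (1b), with deterministic data and an empty vector $x$, so that $\mathcal Q_1=f^\star$.

Let $X_N$ be the whole space. Let $X_{t-1}$ be the set of all $x$ such that, for each vertex $\xi$ of the cube, some $y\in X_t$ satisfies the constraints of (1b). These sets are rational polyhedra, which can be computed by Fourier–Motzkin elimination. For fixed $x$, the realizations $\xi$ that admit such a $y$ form a closed convex set. This set is the whole cube if $x\in X_{t-1}$, and otherwise it misses a set of positive measure. Hence $\mathcal Q_t=+\infty$ outside $X_{t-1}$. We may therefore append the inequalities of $X_t$ to stage $t$ without changing any value, and we assume that this has been done.

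**Lemma 3.** *Suppose that* (1) *has fixed recourse and a finite optimal value. For each $t$ one can compute a certificate for a set $K_t$ such that*

$$
\mathcal Q_t(x)=G_t(x):=\max\{p^\top x+a:(p,a)\in K_t\}\qquad\forall x\in X_{t-1}.
$$

*Proof.* Start with $K_{N+1}=\{0\}$, and assume that $K_{t+1}$ has been treated. The function $y\mapsto q_t(\xi)^\top y+G_{t+1}(y)$ has a known Lipschitz constant. By Hoffman's error bound [11], we can compute $M$ such that, for $x\in X_{t-1}$, the value $Q_t(x,\xi)$ is the unconstrained infimum of

$$
\Phi(y)=q_t(\xi)^\top y+G_{t+1}(y)+M\,\big\|(h_t(\xi)-T_t(\xi)x-W_ty)_+\big\|_1 .
$$

Let $C=[0,M]^{m}\times K_{t+1}$, where $m$ is the number of rows of $W_t$. For $z=(\pi,p,a)\in C$, put

$$
Dz=W_t^\top\pi-p,\qquad L(\xi)z=\big(-T_t(\xi)^\top\pi,\;h_t(\xi)^\top\pi+a\big).
$$

With $\ell=L(\xi)^\top(x,1)$ we have $\Phi(y)=\max_{z\in C}\{\ell^\top z+(q_t(\xi)-Dz)^\top y\}$. As $C$ is compact, the minimax theorem gives

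$$
\inf_y\Phi(y)=\sup_{z\in S(\xi)}\ell^\top z,\qquad S(\xi)=\{z\in C:Dz=q_t(\xi)\}. \tag{6}
$$

If $S(\xi)$ were empty for one $\xi$, it would be empty on a relatively open subset of the cube. Then $\mathcal Q_t=-\infty$ on $X_{t-1}$, and the recursion (1b) would give $f^\star=-\infty$. So $S(\xi)$ is never empty, and by (6) we may take $K_t=\mathbb E[L(\tilde\xi_t)S(\tilde\xi_t)]$.

Lemma 2 provides a certificate for $C$. Because the recourse is fixed, all sections $S(\xi)$ are parallel to the same rational subspace $\ker D$. Lemma 1 gives them a common certificate, and Lemma 2 turns it into a certificate for $K_t$. ∎

**Theorem 1.** *There is an algorithm that takes a rational $\epsilon>0$ and an instance of* (1) *with fixed recourse, any number of stages and a finite optimal value. It returns a rational number within $\epsilon$ of $f^\star$ and a feasible rational decision $x$ with $f(x)\le f^\star+\epsilon$.*

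*Proof.* We show by backward induction that $G_t$ is computable. As $G_t$ has a known Lipschitz constant, it suffices to evaluate it at a rational point $x$. In the notation of the preceding proof, $G_t(x)$ is the expectation of (6), and

$$
\min_{|y|\le R}\Phi(y)=\max_{z\in C}\big\{\ell^\top z-R\,|Dz-q_t(\xi)|\big\}.
$$

Let $z^\star$ attain this maximum, and let $z_0\in S(\xi)$. Comparing their objective values gives $|D(z^\star-z_0)|\le|\ell|\operatorname{diam}(C)/R$. Given $\delta$, we can thus compute an $R$, independent of $\xi$, for which $\operatorname{dist}(z^\star-z_0,\ker D)\le\eta(\ker D,\delta)$. Property (C2) of $C$ then yields $z\in S(\xi)$ with $|z-z^\star|\le\delta$. By (6),

$$
0\le\min_{|y|\le R}\Phi(y)-\inf_y\Phi(y)\le\ell^\top(z^\star-z)\le|\ell|\,\delta.
$$

On $\{|y|\le R\}$, the function $\Phi$ is computable and has a known Lipschitz constant in $(y,\xi)$. Finite grids therefore approximate the expected truncated minimum, and hence $G_t(x)$, to any accuracy.

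In particular, $f^\star=G_1$ is computable. On the first-stage polyhedron, which includes the inequalities of $X_1$, the objective $c^\top x+G_2(x)$ is computable and continuous, and the rational points are dense. We evaluate these points with increasing precision until $f(x)<f^\star+\epsilon$ is confirmed for one of them. ∎

For two stages we obtain a counterpart to Proposition 1.

**Proposition 2.** *For $N=2$, the task in Theorem 1 can be carried out in elementary time.*

*Proof.* For $t=N=2$, the right-hand side of (6) is a feasible and bounded linear program with a constant constraint matrix. For fixed $x$, its objective and right-hand side are affine in $\xi$. Each of its exponentially many bases is therefore optimal on a polyhedron of realizations $\xi$, where the optimal value is a known polynomial in $(x,\xi)$. Hence the cube can be triangulated into an elementary number of simplices, each with one optimal basis.

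The integral of a polynomial over a simplex is the volume of the simplex times a polynomial in its vertices. By quantifying over the vertices, we thus describe the graph of $f$ by a first-order formula of elementary length. Quantifier elimination takes elementary time [3]. It yields $f^\star$ and a feasible algebraic point with objective value at most $f^\star+\epsilon/2$. Since $f$ has a known Lipschitz constant, linear programming finds a nearby feasible rational point with value at most $f^\star+\epsilon$. ∎

## 3 Stochastic Programs with Random Recourse

We first construct an integral $\gamma\ge0$ for which it is undecidable whether $\gamma=0$. We then express $\gamma$ exactly as an expected recourse cost. Finally, we amplify the difference between $\gamma=0$ and $\gamma>0$ into a constant gap.

**Definition 2.** The class $\mathcal P$ consists of the functions $x\mapsto\int_{[0,1]^k}g(x,\xi)\,\mathrm d\xi$ on open semialgebraic sets $U$, where $k\ge0$ and $g$ is smooth and semialgebraic on an open set containing $U\times[0,1]^k$.

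A function on a set $X\subseteq\mathbb R^n$ belongs to $\mathcal I$ if it is a component of a continuous computable map $y:X\to\mathbb R^m$ such that

$$
F(x,y(x))=0\quad\text{and}\quad\det\partial_yF(x,y(x))\ne0\qquad\forall x\in X,
$$

where $F\in\mathcal P^m$ is defined near the graph of $y$. A member of $\mathcal P$ is given by formulas for $U$ and $g$, and a member of $\mathcal I$ by $F$ and an algorithm for $y$.

Functions in $\mathcal P$ are computable. The class is closed under sums, products (by Fubini's theorem), partial derivatives and rational affine substitutions. The class $\mathcal I$ contains $\mathcal P$. It is closed under composition, because stacking the defining systems produces a block triangular Jacobian. It is therefore also closed under sums, products, division by nonvanishing functions, and principal square roots away from $(-\infty,0]$. All of these operations are effective.

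We identify $\mathbb C$ with $\mathbb R^2$. The constant $\pi=\int_0^14(1+\xi^2)^{-1}\mathrm d\xi$ lies in $\mathcal P$, and so does $\log w=\int_0^1\frac{w-1}{1+\xi(w-1)}\mathrm d\xi$ for $\operatorname{Re}w>0$. The equation $\log w-u=0$ shows that $e^u\in\mathcal I$ for $|u|\le1$, and $e^u=(e^{u/\nu})^\nu$ extends this to any given disc. We write $\chi(u)=e^{2\pi iu}$.

**Lemma 4.** *There is an integer $H\ge1$ such that the following function on $[-\frac12,\frac12]^2$ belongs to $\mathcal I$:*

$$
\vartheta(s,t)=\sum_{n\in\mathbb Z}(-1)^ne^{-\pi Hn^2}\chi\big(ns+\tfrac12n^2t\big).
$$

*Proof.* We have $\vartheta(s,t)=\theta_4(\pi s,q)$, where $\theta_4$ is Jacobi's theta function, $q=e^{i\pi\tau}$ and $\tau=t+iH$. Let $\Delta(w,m)=\sqrt{1-4mw^2/(1+w^2)^2}$. For complex $x$ and $m$ with $|\operatorname{Re}x|<2$, $|\operatorname{Im}x|<\frac12$ and $|m|<\frac1{32}$, define

$$
I_1(x,m)=\int_0^x\frac{2\,\mathrm dw}{(1+w^2)\Delta},\qquad I_2(x,m)=\int_0^x\frac{2\Delta\,\mathrm dw}{1+w^2},\qquad I_3(x,m)=\int_0^x\frac{2I_2(w,m)\,\mathrm dw}{(1+w^2)\Delta}.
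$$

The radicand has positive real part on this domain. Integrating along straight segments shows that the three functions are holomorphic and lie in $\mathcal P$. The functions $I_1$ and $I_2$ are Legendre's incomplete elliptic integrals with amplitude $2\arctan x$.

Put $\mathsf K(m)=I_1(1,m)$ and $\mathsf E(m)=I_2(1,m)$. Let $\mathsf K^*(m)$ be the integral that defines $I_1(1,1-m)$. Its radicand lies on the segment from $1$ to $m$, so $\mathsf K^*$ is holomorphic and lies in $\mathcal P$ for $m\notin(-\infty,0]$.

At $m=0$, the equation

$$
I_1(x,m)=2s\,\mathsf K(m) \tag{7}
$$

has the nondegenerate solution $x=\tan(\pi s/2)$. By the implicit function theorem and compactness, for all $|s|\le\frac12$ and all sufficiently small $m$ it has exactly one solution $x(s,m)$ within a fixed distance of $\tan(\pi s/2)$. This solution is nondegenerate, holomorphic in $m$ and, being unique, computable. Hence it lies in $\mathcal I$.

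Now let $m=\theta_2(0,q)^4/\theta_3(0,q)^4=16q+O(q^2)$, which is holomorphic near $q=0$. For $\tau$ on the positive imaginary axis with $q$ small, the classical formulas for the nome, the theta constants and Jacobi's zeta function [14, §§22.2, 22.16] give

$$
i\,\mathsf K^*(m)-\tau\,\mathsf K(m)=0, \tag{8}
$$

$$
\theta_4(\pi s,q)=\Big(\frac{2\mathsf K(m)}\pi\Big)^{1/2}(1-m)^{1/4}\exp\Big(I_3(x(s,m),m)-2\mathsf K(m)\mathsf E(m)s^2\Big). \tag{9}
$$

Here (9) results from integrating $\frac{\mathrm d}{\mathrm du}\log\theta_4(\frac{\pi u}{2\mathsf K},q)=I_2(x,m)-u\,\mathsf E/\mathsf K$, where $u=I_1(x,m)$, from $0$ to $2\mathsf Ks$.

Both sides of (9) are holomorphic near $q=0$, so (9) holds for all small complex $q$. For large $H$, the map $\tau\mapsto m$ sends the half-strip $\{|\operatorname{Re}\tau|<\frac23,\ \operatorname{Im}\tau>H-1\}$ to small nonzero numbers with $|\arg m|<3\pi/4$. Thus (8) holds on this half-strip as well.

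Differentiating (8) in $\tau$ gives $\partial_m(i\mathsf K^*-\tau\mathsf K)\cdot\frac{\mathrm dm}{\mathrm d\tau}=\mathsf K(m)\ne0$. So $m$ is a nondegenerate solution of (8), and $t\mapsto m$ lies in $\mathcal I$. By (9), $\vartheta$ is a composition of functions in $\mathcal I$. ∎

We reduce from the following problem, which is undecidable by the theorem of Davis, Putnam, Robinson and Matiyasevich [13].

> HILBERT'S TENTH PROBLEM
>
> **Instance.** A polynomial with integer coefficients in any number of variables.
>
> **Question.** Does it have an integer root?

**Lemma 5.** *From an instance of* HILBERT'S TENTH PROBLEM *one can compute a real function $g\in\mathcal I$ on a unit cube whose integral $\gamma$ lies in $[0,\frac13]$ and is positive if and only if the answer is affirmative.*

*Proof.* Introduce a variable for each intermediate result in the evaluation of the polynomial, and eliminate products by $uu'=\binom{u+u'}2-\binom u2-\binom{u'}2$. We obtain integer matrices $\Gamma,\Lambda$ with $l$ rows and $d\in\mathbb Z^l$ such that the answer is affirmative if and only if some $u,v\in\mathbb Z^n$ satisfy

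$$
\Gamma u+\Lambda v=d,\qquad v_j=\tfrac12u_j(u_j-1)\quad\forall j. \tag{10}
$$

Let $\Pi(\alpha)=\sum_{p\in\mathbb Z}2^{-|p|}\chi(p\alpha)=3/(5-4\cos2\pi\alpha)$. For $(r,s,t)\in[-\frac12,\frac12]^{l+2n}$, consider

$$
\chi(-d^\top r)\prod_{j=1}^n\vartheta(s_j,t_j)\;\Pi\big((\Gamma^\top r)_j-s_j-\tfrac12t_j-\tfrac12\big)\;\Pi\big((\Lambda^\top r)_j-t_j\big). \tag{11}
$$

By Lemma 4 this function lies in $\mathcal I$. Its description is computable from the instance, since $H$ and $\vartheta$ are fixed. Expanding the factors $\Pi$ turns (11) into the uniformly convergent series

$$
\sum_{u,v\in\mathbb Z^n}2^{-\|u\|_1-\|v\|_1}\,\chi\big(r^\top(\Gamma u+\Lambda v-d)\big)\prod_j(-1)^{u_j}\vartheta(s_j,t_j)\,\chi\big(-u_js_j-(\tfrac12u_j+v_j)t_j\big).
$$

Integration over $r$ retains the terms with $\Gamma u+\Lambda v=d$. Integration over $s_j$ turns the $j$-th factor into $e^{-\pi Hu_j^2}\chi\big((\frac12u_j(u_j-1)-v_j)t_j\big)$. The remaining frequency is an integer, so integration over $t_j$ retains the terms in which it vanishes. The integral of (11) is therefore

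$$
\sum_{(u,v)\text{ solves (10)}}2^{-\|u\|_1-\|v\|_1}e^{-\pi H|u|^2}\;\in\;[0,3^{2n}].
$$

We take $g$ to be the real part of (11), divided by $3^{2n+1}$ and translated to the unit cube. ∎

The function $g$ need not be convex, and we must reproduce its integral without any error. Let $\mathcal R$ be the class of finite sums

$$
\ell(x)+\sum_j\mathbb E\big[w_j(\tilde\zeta)\,\phi_j(x,\tilde\zeta)\big]. \tag{12}
$$

Here $\tilde\zeta$ is uniform on a unit cube, $\ell$ is rational and affine, each $w_j\ge0$ is bounded and semialgebraic, and each $\phi_j$ is the maximum of $0$ and finitely many rational affine functions of $(x,\zeta)$. The functions in $\mathcal R$ are convex. The class is closed under sums, positive rational multiples and rational affine substitutions. We call a function *representable* on a box if it agrees there with a member of $\mathcal R$.

**Lemma 6.** *There is an algorithm that, given $F\in\mathcal P$ in $n\ge1$ variables, enumerates boxes in the domain of $F$ together with representations of $F$ on them. Every point at which $\nabla^2F$ is positive definite lies in the interior of an enumerated box.*

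*Proof.* We begin with rational polynomials. If a univariate polynomial $p$ is convex on $[0,1]$, then on this interval

$$
p(t)=p(0)+p'(0)t+\mathbb E\big[p''(\tilde\zeta)(t-\tilde\zeta)_+\big].
$$

Thus $t^2$ and $j^2t^2\pm t^j$ are representable on $[0,1]$. A positive semidefinite rational quadratic form is a nonnegative rational combination of squares of rational linear forms, so it is representable on any box.

By polarization, each monomial $u^\alpha$ is a rational combination of powers of rational affine functions that map $[-1,1]^n$ into $[0,1]$. We can therefore compute $\kappa_\alpha$ such that both functions $\kappa_\alpha|u|^2\pm u^\alpha$ are representable on $[-1,1]^n$. For a multivariate polynomial $p$, a rational point $a$ and a rational $\delta>0$, Taylor's formula gives

$$
p(a+\delta u)=\text{affine}+\delta^2\Big(\tfrac12u^\top\nabla^2p(a)u+\sum_{|\alpha|\ge3}\delta^{|\alpha|-2}p_\alpha(a)u^\alpha\Big),
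$$

where $p_\alpha=\partial^\alpha p/\alpha!$ and $|\alpha|$ is the degree. Hence $p$ is representable on $a+[-\delta,\delta]^n$ whenever

$$
\tfrac12\nabla^2p(a)\succeq\sum_{|\alpha|\ge3}\delta^{|\alpha|-2}|p_\alpha(a)|\,\kappa_\alpha I.
$$

This condition is decidable. If $\nabla^2p(x_0)\succ0$, it holds for all $(a,\delta)$ near $(x_0,0)$. This proves the lemma for polynomials.

For the general case, let $\psi(u)=\max\{0,u_1,\dots,u_n\}$ and $\mathcal D=(-1)^{n+1}(\partial_1+\dots+\partial_n)\partial_1\cdots\partial_n$. Almost everywhere we have $\sum_i\partial_i\psi(u)=1-\mathbb I_{[u\le0]}$. For compactly supported $h\in C^{n+1}$, integration by parts thus gives

$$
\int\psi(x-t)\,\mathcal Dh(t)\,\mathrm dt=(-1)^n\int_{t\ge x}\partial_1\cdots\partial_nh(t)\,\mathrm dt=h(x). \tag{13}
$$

Write $F(x)=\int g(x,\xi)\,\mathrm d\xi$. Choose a box $C=\prod_i[a_i,b_i]$ in the domain of $F$ and a box $B\subset\operatorname{int}C$ on which the numbers $x_i-a_i$ are pairwise distinct. On $B$, the function

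$$
\Psi(x)=\int_C\psi(x-t)\,\mathrm dt=\int_0^\infty\Big(\operatorname{vol}C-\prod_i\min\{b_i-a_i,\;b_i-x_i+\sigma\}\Big)\mathrm d\sigma
$$

is a rational polynomial, because the breakpoints $\sigma=x_i-a_i$ have a fixed order.

Let $\omega\in C^{n+1}$ be a piecewise polynomial cutoff with rational data that equals $1$ on $B$ and $0$ outside $C$. Choose a rational polynomial $g_0(x,\xi)$, and define the semialgebraic function

$$
w(t,\xi)=\mathcal D_t\big[\omega(t)\,(g-g_0)(t,\xi)\big].
$$

Choose a rational $\mu$ with $|w|\le\mu$ on $C\times[0,1]^k$, which is a decidable condition. By (13), for $x\in B$,

$$
F(x)=\Big[\int g_0(x,\xi)\,\mathrm d\xi-\mu\Psi(x)\Big]+\int\!\!\int_C\big(w(t,\xi)+\mu\big)\,\psi(x-t)\,\mathrm dt\,\mathrm d\xi .
$$

The second term lies in $\mathcal R$, and the bracket is a rational polynomial. The algorithm runs through all such choices in parallel, applies the polynomial case to the bracket, and intersects the resulting boxes with $B$.

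Suppose that $\nabla^2F(x_0)\succ0$, and fix $B$, $C$ and $\omega$ as above with $x_0\in\operatorname{int}B$. Rational polynomials are dense in $C^{n+1}(C\times[0,1]^k)$. As $g_0\to g$ we may let $\mu\to0$, and the Hessian of the bracket at $x_0$ then tends to $\nabla^2F(x_0)$. Hence $x_0$ is interior to an enumerated box. ∎

**Lemma 7.** *From a real function $g\in\mathcal I$ on $[0,1]^k$, one can compute the second and third stage of a program* (1) *with a single first-stage variable $s\ge0$ and relatively complete recourse such that*

$$
\mathcal Q_2(s)=s\int_{[0,1]^k}g(\xi)\,\mathrm d\xi .
$$

*Proof.* *Step 1.* Let $g=y_1$, where $F(\xi,y(\xi))=0$ as in Definition 2. For $z=(y,\lambda)$, put $\mathcal L(\xi,z)=y_1+\lambda^\top F(\xi,y)$. Let $J(\xi)=\partial_yF(\xi,y(\xi))$, and let $e_1$ be the first unit vector. The continuous computable map $z(\xi)=(y(\xi),-J(\xi)^{-\top}e_1)$ satisfies

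$$
\nabla_z\mathcal L(\xi,z(\xi))=0,\qquad\mathcal L(\xi,z(\xi))=g(\xi).
$$

At this point, the Hessian $\Sigma=\nabla^2_{zz}\mathcal L=\begin{bmatrix}*&J^\top\\J&0\end{bmatrix}$ is invertible. For $\kappa,\kappa'\in\mathbb N$, define

$$
\mathcal M(\xi,z)=\mathcal L(\xi,z)+\kappa|\nabla_z\mathcal L(\xi,z)|^2+\kappa'|\xi|^2 .
$$

Then $\mathcal M\in\mathcal P$, and $z(\xi)$ is a stationary point of $\mathcal M(\xi,\cdot)$ with value $g(\xi)+\kappa'|\xi|^2$ and Hessian $\Sigma+2\kappa\Sigma^2$. For a given $\xi$, this Hessian is positive definite if $\kappa$ is large. The full Hessian of $\mathcal M$ at $(\xi,z(\xi))$ is then positive definite if $\kappa'$ is large.

Call a box $C\subseteq[0,1]^k$ *good* if, for some $\kappa$ and $\kappa'$, Lemma 6 enumerates a box $B\times Z$ for $\mathcal M$ with $C\subseteq B$ and $z(C)\subset\operatorname{int}Z$. If a box is good, this can be confirmed in finite time. By Lemma 6 and compactness, all cells of a sufficiently fine uniform grid are good, so a parallel search finds such a grid.

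For $\xi$ in a good cell, $\mathcal M(\xi,\cdot)$ is convex on $Z$ and has the interior stationary point $z(\xi)$. Therefore

$$
\min_{z\in Z}\mathcal M(\xi,z)=g(\xi)+\kappa'|\xi|^2 .
$$

We parametrize each cell affinely by the unit cube and give it its own copy of $z$. We then add the representations of $\mathcal M$, weighted by the cell volume, and subtract the rational integrals of the terms $\kappa'|\xi|^2$. The result is a function $G\in\mathcal R$ and a box $Y$ with

$$
\int_{[0,1]^k}g(\xi)\,\mathrm d\xi=\mathbb E\Big[\min_{y\in Y}G(\tilde\xi,y)\Big]. \tag{14}
$$

*Step 2.* We turn (14) into a program. The second stage has no cost, and its variables $(s',u,y)$ satisfy

$$
s'=s,\qquad u=s\xi,\qquad y\in sY .
$$

Write $G$ in the form (12) with $x=(\xi,y)$. Replace each affine function $\alpha^\top x+\alpha_0(\zeta)$ in it by $\alpha^\top(u,y)+\alpha_0(\zeta)s'$. By positive homogeneity, this multiplies the right-hand side of (14) by $s$. It remains to realize the resulting integrand as the optimal value of a third-stage linear program. The affine term needs only one variable and one equation.

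A weight $0\le w\le\mu$ satisfies $w(\zeta)=\mu\,\mathbb P[\mu\tilde\zeta_0\le w(\zeta)]$ for an additional uniform variable $\tilde\zeta_0$. So it suffices to treat indicators of semialgebraic sets. Up to a null set, such a set is a finite disjoint union of sets $\{\zeta:p_1(\zeta)>0,\dots,p_r(\zeta)>0\}$ with rational polynomials $p_i$. For one of these sets and a maximum $\phi\ge0$ of affine functions, consider

$$
\min\big\{v_r\;:\;v\ge0,\ \ v_0\ge\phi,\ \ p_i(\zeta)(v_i-v_{i-1})\ge0\ \ \forall i=1,\dots,r\big\}. \tag{15}
$$

If all $p_i(\zeta)>0$, the optimal value is $\phi$. If $p_i(\zeta)\le0$ for some $i$, the value $0$ is attained by $v_j=\phi$ for $j<i$ and $v_j=0$ for $j\ge i$. Thus (15) is always feasible and equals $\phi$ times the indicator.

The constraint $v_0\ge\phi$ is a finite system of linear inequalities. The products of monomials in $\zeta$ with decision variables are generated by auxiliary equations of the form $v'=\zeta_jv$, whose coefficients are affine in $\zeta$. Placing the programs (15) side by side gives the third stage. ∎

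We can now prove the main result of this section.

**Theorem 2.** *From an instance of* HILBERT'S TENTH PROBLEM *one can compute a three-stage instance of* (1) *with relatively complete random recourse and first-stage region $\mathbb R^2_+$. Its optimal value is attained, and it equals $-\ln3$ if the answer is affirmative and $0$ otherwise.*

*Consequently, for three-stage instances with relatively complete random recourse and an attained optimum, no algorithm approximates $f^\star$ within any fixed absolute error, and no algorithm finds an $\epsilon$-optimal decision for any fixed $\epsilon<1$.*

*Proof.* Let $\gamma\in[0,\frac13]$ be the integral from Lemma 5. By Fubini's theorem, both $-2\gamma$ and $4\gamma^2$ are integrals of functions in $\mathcal I$. Lemma 7 provides recourse problems with expected costs $-2\gamma s$ and $4\gamma^2r$ for first-stage variables $s,r\ge0$. We add the second-stage problem

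$$
\min\{y\;:\;y\ge0,\ \ z=\xi r,\ \ \xi y\ge\xi s-\xi z-1\}, \tag{16}
$$

which is feasible for every $\xi\in[0,1]$. The objective of the combined program is

$$
f(s,r)=-2\gamma s+4\gamma^2r+\int_0^1\Big(s-\xi r-\frac1\xi\Big)_+\mathrm d\xi . \tag{17}
$$

If $\gamma=0$, then $f\ge0=f(0,0)$. If $\gamma>0$, the integral in (17) is at least

$$
\int_\gamma^{3\gamma}\Big(s-\xi r-\frac1\xi\Big)\mathrm d\xi=2\gamma s-4\gamma^2r-\ln3,
$$

so that $f\ge-\ln3$. At $s=4/(3\gamma)$ and $r=1/(3\gamma^2)$ we have

$$
s-\xi r-\frac1\xi=\frac{(\xi-\gamma)(3\gamma-\xi)}{3\gamma^2\xi},
$$

which is positive exactly on $(\gamma,3\gamma)$. Hence $f=-\ln3$ at this point, and the first claim follows. Scaling all costs makes the gap exceed twice any fixed absolute error, so no algorithm approximates $f^\star$.

Finally, suppose that an algorithm returns an $\epsilon$-optimal decision $(s,r)$, where we may assume that $\epsilon<1$ is rational. If $\gamma>0$, then

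$$
-2\gamma s\le f(s,r)\le-(1-\epsilon)\ln3 .
$$

For any integer $\nu>s$, it follows that either $\gamma=0$ or $\gamma\ge(1-\epsilon)/(2\nu)$. Since $\gamma$ is computable, we could distinguish these two cases and decide HILBERT'S TENTH PROBLEM. ∎

The amplification in (17) uses only two stages, which has the following consequence.

**Corollary 1.** *From two semialgebraic subsets $S_1,S_2$ of a unit cube, one can compute a two-stage instance of* (1) *with relatively complete random recourse whose optimal value is $0$ if $\operatorname{vol}S_1=\operatorname{vol}S_2$ and $-\ln3$ otherwise.*

*Proof.* Let $\gamma=\frac13(\operatorname{vol}S_1-\operatorname{vol}S_2)^2$. The numbers $-2\gamma$ and $4\gamma^2$ are rational combinations of volumes of Cartesian products $S$ of the two sets. By (15) with $\phi=s_+$, both $s\operatorname{vol}S$ and $-s\operatorname{vol}S=-s+s\operatorname{vol}S^{\mathrm c}$ are expected second-stage costs for $s\ge0$, and the same holds for $r$. Adding (16) yields the objective (17). ∎

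## 4 Conclusion

For programs (1) with a finite optimal value, fixed recourse guarantees that near-optimal decisions can be computed, even when the costs, technology matrices and right-hand sides are all random. With random recourse, this guarantee fails at three stages, and at two stages no elementary time bound is possible. Neither separation depends on a conjecture from complexity theory.

Theorem 2 is consistent with the sampling guarantees in [16], which assume a bounded feasible region. The objective (17) is convex, Lipschitz and computable, and it has only two variables. It can therefore be minimized to any accuracy over any given box. What cannot be computed is a box that contains a near-optimal decision. A modeler who works with random recourse thus needs additional information, such as a bound on the decisions, that no general procedure can extract from the data.

Two questions remain. First, Theorem 1 gives no useful bound on the running time. Second, we do not know whether two-stage programs with random recourse and a finite optimal value can be approximated at all. By Corollary 1, an algorithm for them would decide whether two bounded semialgebraic sets have equal volume. This is a form of the equality problem for periods posed by Kontsevich and Zagier [12].
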